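\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}

\title{\scshape A short proof of extendibility in matching models for the marriage market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the extendibility result behind the linear programs of Gualdani and Sinha (2023), in a corrected, necessary and sufficient form. A subdistribution on a finite grid extends to a distribution concentrated on a given Borel set if and only if every grid cell that misses the set has zero volume. The proof places one atom in each of the other cells, works in any dimension, and uses no copula theory. We show by example that the hypothesis as originally stated is too weak, because it overlooks some of the cells that miss the support.
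\end{abstract}

\section{Introduction}

In matching models with transferable utilities and separable unobserved heterogeneity, each agent's choice of partner type depends on the pairwise differences of a vector of taste shocks. The data constrain the cumulative distribution function (hereafter, CDF) of these differences at finitely many points. Gualdani and Sinha (2023; hereafter, GuS) exploit this fact to compute identified sets by linear programming, with the values of the CDF on a finite grid as unknowns.\footnote{All statements and numbers attributed to GuS refer to the July 2022 version of arXiv:1902.05610.}

This strategy raises a question. Pairwise differences lie in a linear subspace, $\cB$. When do values on a grid come from a distribution concentrated on $\cB$? The main result of GuS, their Proposition 1 for two types and Proposition A.1 for any number of types, answers that it is enough to give zero volume to the boxes lying off $\cB$. Their proof forms a subcopula, extends the margins, interpolates the subcopula to a copula, redistributes the mass of that copula, and returns to the original space by Sklar's Theorem.

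Our contribution is a proof that needs none of these constructions. The grid cuts the space into cells. In each cell that meets $\cB$, we pick a point of $\cB$ and give it a mass equal to the volume of the cell. Volumes add up, so the resulting distribution has the prescribed values on the grid. This is the whole argument (Proposition \ref{ext}). It holds for every finite grid, every dimension, and every Borel set in place of $\cB$. Its hypothesis is also necessary, so it produces an extension whenever one exists.

The argument also shows that the statement of GuS must be corrected in how it selects the boxes lying off $\cB$. With two types, their test is right when applied to half-open boxes. Applied to closed boxes, as they state it, it is right if and only if no grid point belongs to $\cB$ (Corollary \ref{two} and Remark \ref{closed}). With more types, they test the equations defining $\cB$ one at a time, which already fails with three types (Remark \ref{three}). We replace this test with an exact one (Corollary \ref{generic}).

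Lastly, we return to identification. We show that the corrected linear program delivers the sharp identified set, and needs to be solved only finitely many times, in three cases: no restriction on the shocks beyond a density, independence of covariates alone, and symmetric margins alone. Sharpness can fail under identically distributed margins (Remark \ref{identical}).

Section \ref{lit} discusses earlier work, Section \ref{model} sets out the model, Section \ref{id} states the results, and Section \ref{end} concludes. Appendix \ref{details} contains further details, and Appendix \ref{proofs} contains the proofs.

\section{Literature review}
\label{lit}

Torgovitsky (2019) introduced partial identification by extending subdistributions. His Lemma 2 is the extension result without the support restriction, and it rests on the extension of subcopulas (Sklar, 1959; Nelsen, 2006). It allows for infinite domains, which neither the propositions of GuS nor ours consider. The proof in Appendix B.1 of GuS is the only one we know for the problem with the support restriction. Its third step already moves mass within cells, in the space of the copula. We show that this idea suffices by itself once it is applied in the original space.

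Reducing a latent distribution to masses on the cells of a finite partition is a familiar device in discrete choice, and we claim no novelty for it. See Kitamura and Stoye (2018), Gu and Russell (2023), Mbakop (2023), Pakes and Porter (2024), and, closest to our setting, Tebaldi, Torgovitsky, and Yang (2023). These papers take the masses as unknowns from the outset. We pass from CDF values to masses by the additivity of volumes, as in the textbook construction of a measure from its CDF (Billingsley, 1995, Section 12).

Two further borrowed ideas appear in the auxiliary results. Lemma \ref{cycles} is the classical cycle criterion for difference constraints (Gallai, 1958; Schrijver, 2003, Chapter 8), adapted to half-open intervals. The bound of $1/2$ used under symmetry is the median argument of Manski (1985). Our proofs are self-contained and invoke no result from the works cited.

\section{The model}
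\label{model}

In the model of Choo and Siow (2006) and Galichon and Salani\'e (2022), the systematic match surplus splits as $\Phi_{xy}=U_{xy}+V_{xy}$, and each side of the market solves a multinomial choice problem. We take this representation as our starting point and describe the men's side. The women's side is the same.

Men have types in a finite set $\cX$. Their options are $\cY_0\equiv\{0,1,\dots,r\}$, where $1,\dots,r$ are the women's types and $0$ stands for remaining single. A man of type $x$ with taste shocks $\epsilon\in\R^{r+1}$ chooses the $y\in\cY_0$ that maximises $U_{xy}+\epsilon_y$, where $U_{x0}=0$. The researcher observes the choice probabilities $p_{y|x}$.

Order the options as $1\prec2\prec\dots\prec r\prec0$. For $e\in\R^{r+1}$, let $\Delta e\equiv(e_y-e_z:y\prec z)$, with the pairs listed as $(1,0),\dots,(r,0),(1,2),(1,3),\dots,(r-1,r)$. This vector has length $d=\binom{r+1}{2}$ and ranges over
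$$
\cB\equiv\{\Delta e:e\in\R^{r+1}\}=\{b\in\R^d:\ b_{y0}=b_{z0}+b_{yz}\text{ for }1\le y<z\le r\}.
$$
The next assumption is used only for the identification results of Sections \ref{lp} and \ref{search}.

\begin{assumption}({\itshape Taste shocks})
\label{shocks}
Given each type $x$, $\epsilon$ has a Lebesgue density. In addition, one of the following specifications is maintained:
\begin{itemize}[nosep,leftmargin=3em]
\item[{[N]}] no further restriction;
\item[{[I]}] the distribution of $\Delta\epsilon$ does not depend on $x$;
\item[{[S]}] given each $x$, every component of $\Delta\epsilon$ is symmetric about $0$.
\end{itemize}
\end{assumption}

Specifications [I] and [S] are Assumptions 5.1 and 5.2 of GuS. The identified set, $\cU^*$, consists of the values of $U$ that generate the observed choice probabilities for some shock distributions satisfying Assumption \ref{shocks}.

\section{Identification}
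\label{id}

\subsection{Extending a subdistribution}
\label{extension}

Let $d\ge1$. A {\it grid} is a set $\cA=\times_{l=1}^d\cA_l$, where each $\cA_l$ is a finite subset of the extended real line, $\bar\R$, and contains $\pm\infty$. A {\it box} is a set
$$
(a,a']\equiv\{b\in\R^d:\ a_l<b_l\le a_l'\text{ for all }l\},
$$
where $a,a'\in\cA$ and $a_l<a'_l$ for all $l$. It is a {\it cell} if $a_l$ and $a_l'$ are consecutive in $\cA_l$ for all $l$. The cells partition $\R^d$. The {\it volume} of a box under a function $\bar F:\cA\to[0,1]$ is the signed sum over its vertices,
$$
\Vol_{\bar F}((a,a'])\equiv\sum_{v\in\times_l\{a_l,a_l'\}}(-1)^{\#\{l:\,v_l=a_l\}}\bar F(v).
$$
We call $\bar F$ a {\it subdistribution} if (i) $\bar F(a)=0$ whenever some $a_l=-\infty$; (ii) $\bar F(+\infty,\dots,+\infty)=1$; and (iii) all boxes have nonnegative volume. Write $L(a)\equiv\{b\in\R^d:b\le a\}$. An {\it extension} of $\bar F$ is a Borel probability measure $\lambda$ on $\R^d$ whose CDF, $a\mapsto\lambda(L(a))$, agrees with $\bar F$ on $\cA$.

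\begin{proposition}({\itshape Extendibility})
\label{ext}
Let $\bar F$ be a subdistribution on a grid $\cA$, and let $\cS\subseteq\R^d$ be a Borel set. Then $\bar F$ has an extension $\lambda$ with $\lambda(\cS)=1$ if and only if
\begin{equation}
\label{zero}
\Vol_{\bar F}(C)=0\quad\text{for every cell $C$ with }C\cap\cS=\emptyset.
\end{equation}
When (\ref{zero}) holds, one such extension is
\begin{equation}
\label{mix}
\lambda\equiv\sum_{\text{cells }C:\ C\cap\cS\neq\emptyset}\Vol_{\bar F}(C)\,\nu_C,
\end{equation}
where $\nu_C$ is a unit mass at a point of $C\cap\cS$, or any other probability measure concentrated on $C\cap\cS$.
\end{proposition}

Taking $\cS=\cB$ solves the extension problem for any number of types. We now make (\ref{zero}) explicit for $r=2$. Appendix \ref{anyr} does so for a generic $r$.

\subsubsection*{The two type case ($r=2$)}

Here $\cB$ is the plane $b_1=b_2+b_3$ in $\R^3$. GuS test boxes against the following sets, which we call {\it separating orthants}. Take $b\in\cB$, take either of
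$$
\{z\in\bar\R^3:\ z_1\ge b_1,\ z_2\le b_2,\ z_3\le b_3\},\qquad
\{z\in\bar\R^3:\ z_1\le b_1,\ z_2\ge b_2,\ z_3\ge b_3\},
$$
and make one or more of the three inequalities strict. No such set meets $\cB$.

\begin{corollary}({\itshape Two types})
\label{two}
Let $r=2$, and let $\bar F$ be a subdistribution on a grid $\cA$. The following are equivalent:
\begin{enumerate}[(a)]
\item $\bar F$ has an extension $\lambda$ with $\lambda(\cB)=1$.
\item Every box $(a,a']$ contained in a separating orthant has zero volume.
\item Every cell $(a,a']$ that satisfies the following condition has zero volume:
\begin{equation}
\label{test}
a_1\ge a_2'+a_3'\quad\text{or}\quad a_1'\le a_2+a_3.
\end{equation}
\end{enumerate}
If $\cA\cap\cB=\emptyset$, they are also equivalent to:
\begin{enumerate}[(a),start=4]
\item $(a,a']$ has zero volume whenever the closed box $\times_l[a_l,a_l']$ is contained in a separating orthant.
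\end{enumerate}
\end{corollary}

Proposition 1 of GuS asserts that (d) implies (a) on every grid. The implication from (b) to (a) is the same assertion with half-open boxes, which are the sets whose probabilities the volumes measure. This change cannot be avoided.

\begin{remark}({\itshape Closed boxes})
\label{closed}
Suppose that $\cA$ contains a point $b\in\cB$. Let $C$ be the cell with $a_1=b_1$, $a_2'=b_2$, and $a_3'=b_3$, and let $\bar F$ be the restriction to $\cA$ of the CDF of a unit mass at a point of $C$. For instance, take $\cA=\{-\infty,0,+\infty\}^3$ and the point $(1,-1,-1)$. Any box of positive volume contains $C$, so the corresponding closed box contains $b$ and lies in no separating orthant. Thus (d) holds. But $C$ satisfies (\ref{test}) and has volume $1$, so (a) fails.\footnote{The grids used by GuS contain the point $(-U_{x1},-U_{x2},U_{x2}-U_{x1})\in\cB$. On their smallest two type grid, this does not affect the linear program. The two overlooked cells are those outside the three choice regions, so matching the choice probabilities already gives them zero volume.}
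\end{remark}

\subsection{A linear program}
\label{lp}

Let $r$ be arbitrary and fix $U$. For each $x$, define a grid $\cA_x$ whose coordinate $(y,z)$ consists of $\pm\infty$ and the following {\it thresholds}: $U_{xz}-U_{xy}$ under [N]; $U_{x'z}-U_{x'y}$ for all $x'\in\cX$ under [I]; and $0,\pm(U_{xz}-U_{xy})$ under [S]. Apart from ties, a man of type $x$ chooses $y$ exactly when $\Delta\epsilon$ belongs to the box
$$
R_{xy}\equiv\{b\in\R^d:\ b_{yz}>U_{xz}-U_{xy}\text{ for }z\succ y,\quad b_{zy}\le U_{xy}-U_{xz}\text{ for }z\prec y\}.
$$
Write $\bar F_{x,l}(t)$ for the value of $\bar F_x$ when its $l$-th argument is $t$ and the others are $+\infty$.

\begin{proposition}({\itshape Sharpness})
\label{sharp}
Under Assumption \ref{shocks}, $U\in\cU^*$ if and only if there are subdistributions $\bar F_x$ on $\cA_x$, $x\in\cX$, such that:
\begin{enumerate}[(a),nosep]
\item $\Vol_{\bar F_x}(R_{xy})=p_{y|x}$ for all $x$ and $y$;
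\item each $\bar F_x$ satisfies (\ref{zero}) with $\cS=\cB$;
\item under [I], $\bar F_x$ does not depend on $x$; under [S], $\bar F_{x,l}(t)+\bar F_{x,l}(-t)=1$ for all $x$, $l$, and $t\in\cA_{x,l}$.
\end{enumerate}
\end{proposition}

These conditions form a finite system of linear equations and inequalities in the values of the $\bar F_x$.

\subsection{Simplifying grid search}
\label{search}

Regard the thresholds as lists of functions of $U$. Suppose that, for each $x$ and each coordinate, the thresholds are ranked in the same way at $U$ and $\tilde U$, ties included. The two sets of grids, and hence their cells, are then in a natural correspondence. We say that $U$ and $\tilde U$ have the {\it same pattern} if, in addition, corresponding cells either both meet $\cB$ or both miss it. There are finitely many patterns.

\begin{corollary}({\itshape Grid search})
\label{grid}
Under Assumption \ref{shocks}, if $U$ and $\tilde U$ have the same pattern, then $U\in\cU^*$ if and only if $\tilde U\in\cU^*$.
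\end{corollary}

For $r=2$, the $\pi$-ordering of GuS records the ranking within each coordinate, together with the ranking of the first-coordinate entries against the sums of a second-coordinate and a third-coordinate entry. It therefore determines which cells satisfy (\ref{test}), and these are the cells that miss $\cB$. Hence Corollary \ref{grid} gives their Proposition 2 for two types under each of [N], [I], and [S]. The last is the case for which they write out a proof.

\section{Conclusions}
\label{end}

On a finite grid, a subdistribution is a list of cell masses in cumulative form. It extends to a distribution on a given Borel set exactly when every cell of positive mass meets that set. This observation proves the extendibility result of GuS, once its hypothesis is corrected, for any number of types. Whether further restrictions on the shocks survive the extension is a separate question. We have established sharpness under independence alone and under symmetry alone, and we make no such claim for the other combinations of restrictions considered by GuS.

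\section*{References}
\begin{description}[font=\normalfont,itemsep=1pt]
\item Billingsley, P. (1995): {\it Probability and Measure}, 3rd edition, Wiley.
\item Choo, E., and A. Siow (2006): ``Who Marries Whom and Why,'' {\it Journal of Political Economy}, 114(1), 175--201.
\item Galichon, A., and B. Salani\'e (2022): ``Cupid's Invisible Hand: Social Surplus and Identification in Matching Models,'' {\it Review of Economic Studies}, 89(5), 2600--2629.
\item Gallai, T. (1958): ``Maximum-Minimum S\"atze \"uber Graphen,'' {\it Acta Mathematica Academiae Scientiarum Hungaricae}, 9, 395--434.
\item Gu, J., and T.M. Russell (2023): ``Partial Identification in Nonseparable Binary Response Models with Endogenous Regressors,'' {\it Journal of Econometrics}, 235(2), 528--562.
\item Gualdani, C., and S. Sinha (2023): ``Partial Identification in Matching Models for the Marriage Market,'' {\it Journal of Political Economy}, 131(5), 1109--1171; arXiv:1902.05610.
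\item Kitamura, Y., and J. Stoye (2018): ``Nonparametric Analysis of Random Utility Models,'' {\it Econometrica}, 86(6), 1883--1909.
\item Manski, C.F. (1985): ``Semiparametric Analysis of Discrete Response: Asymptotic Properties of the Maximum Score Estimator,'' {\it Journal of Econometrics}, 27(3), 313--333.
\item Mbakop, E. (2023): ``Identification in Some Discrete Choice Models: A Computational Approach,'' arXiv:2305.15691.
\item Nelsen, R.B. (2006): {\it An Introduction to Copulas}, 2nd edition, Springer.
\item Pakes, A., and J. Porter (2024): ``Moment Inequalities for Multinomial Choice with Fixed Effects,'' {\it Quantitative Economics}, 15(1), 1--25.
\item Schrijver, A. (2003): {\it Combinatorial Optimization: Polyhedra and Efficiency}, Springer.
\item Sklar, A. (1959): ``Fonctions de R\'epartition \`a $n$ Dimensions et Leurs Marges,'' {\it Publications de l'Institut de Statistique de l'Universit\'e de Paris}, 8, 229--231.
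\item Tebaldi, P., A. Torgovitsky, and H. Yang (2023): ``Nonparametric Estimates of Demand in the California Health Insurance Exchange,'' {\it Econometrica}, 91(1), 107--146.
\item Torgovitsky, A. (2019): ``Partial Identification by Extending Subdistributions,'' {\it Quantitative Economics}, 10(1), 105--144.
\end{description}

\appendix

\section{Further details on Section \ref{id}}
\label{details}

\subsection{Cells that meet $\cB$ (generic $r$)}
\label{anyr}

Given a cell $C=(a,a']$ and $y\prec z$, set $w(y,z)\equiv a'_{yz}$ and $w(z,y)\equiv-a_{yz}$. These weights lie in $(-\infty,+\infty]$. A {\it cycle sum} of $C$ is a sum $w(y_1,y_2)+w(y_2,y_3)+\dots+w(y_k,y_1)$, where $k\ge2$ and $y_1,\dots,y_k\in\cY_0$ are distinct.

\begin{lemma}({\itshape Cycle criterion})
\label{cycles}
For a cell $C$, the following are equivalent: (a) $C$ meets $\cB$; (b) all cycle sums of $C$ are positive; (c) $\{e\in\R^{r+1}:\Delta e\in C\}$ contains an open ball.
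\end{lemma}

Proposition \ref{ext} and Lemma \ref{cycles} immediately give the corrected form of Proposition A.1 of GuS.

\begin{corollary}({\itshape Any number of types})
\label{generic}
A subdistribution on a grid has an extension $\lambda$ with $\lambda(\cB)=1$ if and only if every cell with a nonpositive cycle sum has zero volume.
\end{corollary}

\begin{remark}({\itshape One equation at a time})
\label{three}
GuS require zero volume only for boxes contained in a separating orthant for a single equation $b_{y0}=b_{z0}+b_{yz}$. This is insufficient, whether the boxes are closed or half-open. Take $r=3$ and $\cA=\{-\infty,0,+\infty\}^6$, and let $\bar F$ come from a unit mass at
$$
(b_{10},b_{20},b_{30},b_{12},b_{13},b_{23})=(-1,-1,-1,1,-1,1).
$$
The cell $C$ containing this point misses $\cB$, because $\Delta e\in C$ would give $e_1>e_2>e_3\ge e_1$. So $\bar F$ has no extension concentrated on $\cB$. However, each of the three equations has a solution in $C$: change $b_{20}$, $b_{10}$, or $b_{30}$ to $-2$ for $(y,z)=(1,2)$, $(1,3)$, or $(2,3)$, respectively. Every box of positive volume contains $C$, and hence lies in no such orthant. Thus $\bar F$ satisfies the hypothesis of GuS.
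\end{remark}

\subsection{Other restrictions on the shocks}

\begin{remark}({\itshape Identically distributed margins})
\label{identical}
Assumption 5.3 of GuS requires the components of $\Delta\epsilon$ to be identically distributed. Imposing it at grid points need not give the sharp set. Take $r=2$, $U_{x1}=U_{x2}=1$, and $p_{0|x}=1$. On any grid, for $M$ large, the unit mass at $(-2M,-M,-M)\in\cB$ matches the data, and its three margins agree at all grid values. Now suppose that a random vector $b$ in $\cB$ matches the data and has identical margins. Almost surely $b_1\le-1$, hence $b_3\le-1$, and hence $b_1=b_2+b_3<b_2$. This contradicts $E(\arctan b_1)=E(\arctan b_2)$.
\end{remark}

\section{Proofs}
\label{proofs}

\subsection{Proof of Proposition \ref{ext}}

Step 1 writes $\bar F$ as a sum of cell volumes. Step 2 proves sufficiency, and Step 3 proves necessity.

\paragraph{Step 1} For every $a\in\cA$,
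\begin{equation}
\label{sum}
\bar F(a)=\sum_{\text{cells }C\subseteq L(a)}\Vol_{\bar F}(C).
\end{equation}
If some $a_l=-\infty$, both sides are zero. Otherwise $L(a)$ is a box, and its volume is $\bar F(a)$ because $\bar F$ vanishes at its other vertices. When a box is cut in two at a grid value of one coordinate, the volumes of the two parts add up to that of the box, since each new vertex appears twice with opposite signs. Cutting $L(a)$ until only cells remain gives (\ref{sum}).

\paragraph{Step 2} Assume (\ref{zero}) and define $\lambda$ by (\ref{mix}). It is a nonnegative measure concentrated on $\cS$. For $a\in\cA$, each cell is either contained in $L(a)$ or disjoint from it. Therefore,
$$
\lambda(L(a))=\sum_{\text{cells }C\subseteq L(a):\ C\cap\cS\ne\emptyset}\Vol_{\bar F}(C)=\bar F(a),
$$
by (\ref{zero}) and (\ref{sum}). Taking $a=(+\infty,\dots,+\infty)$ shows that $\lambda$ has total mass $1$.

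\paragraph{Step 3} Let $\lambda$ be any extension of $\bar F$. The indicator of a box $H=(a,a']$ is $\prod_l(\mathbf 1\{b_l\le a_l'\}-\mathbf 1\{b_l\le a_l\})$. Expanding the product and integrating gives
\begin{equation}
\label{mass}
\lambda(H)=\Vol_{\bar F}(H).
\end{equation}
If $\lambda(\cS)=1$, then (\ref{zero}) follows. \qed

\subsection{Proof of Corollary \ref{two}}

The sums in (\ref{test}) are well defined, because no $a_l$ equals $+\infty$ and no $a'_l$ equals $-\infty$. For the same reason, when either inequality in (\ref{test}) holds, its three terms are finite.

(a)$\Rightarrow$(b). Separating orthants miss $\cB$, so this follows from (\ref{mass}).

(b)$\Rightarrow$(c). A cell satisfying (\ref{test}) lies in $\{z_1>a_2'+a_3',\,z_2\le a_2',\,z_3\le a_3'\}$ or in $\{z_1\le a_2+a_3,\,z_2>a_2,\,z_3>a_3\}$.

(c)$\Rightarrow$(a). On a cell, $b_1$ ranges over the reals in $(a_1,a_1']$ and, independently, $b_2+b_3$ ranges over the reals in $(a_2+a_3,a_2'+a_3']$. The cell misses $\cB$ exactly when these intervals are disjoint, which is (\ref{test}). Apply Proposition \ref{ext}.

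Finally, (b) clearly implies (d). Suppose that $\cA\cap\cB=\emptyset$. Equality is then impossible in (\ref{test}), as it would put $(a_1,a_2',a_3')$ or $(a_1',a_2,a_3)$ in $\cB$. So, for a cell satisfying (\ref{test}), the closed box lies in $\{z_1>a_2'+a_3',\,z_2\le a_2',\,z_3\le a_3'\}$ or in $\{z_1<a_2+a_3,\,z_2\ge a_2,\,z_3\ge a_3\}$. Thus (d) implies (c). \qed

\subsection{Proof of Lemma \ref{cycles}}

The condition $\Delta e\in C$ says that $e_y-e_z\le w(y,z)$ for all $y\ne z$, with strict inequality when $z\prec y$.

(a)$\Rightarrow$(b). Add these inequalities along a cycle. The left sides sum to zero, and at least one inequality is strict.

(b)$\Rightarrow$(c). As there are finitely many cycles, we can choose real weights $w'(y,z)<w(y,z)$ whose cycle sums remain positive. Let $e_y$ be the least total $w'$-weight of a walk starting at $y$, where the walk with no steps has weight $0$. The minimum exists, because deleting a cycle from a walk lowers its weight, and only finitely many walks contain no cycle. Stepping from $y$ to $z$ and then following a best walk from $z$ shows that $e_y\le w'(y,z)+e_z$. Hence $e_y-e_z<w(y,z)$ for all $y\ne z$, and these strict inequalities persist on a ball around $e$.

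(c)$\Rightarrow$(a) holds by the definition of $\cB$. \qed

\subsection{Proof of Proposition \ref{sharp}}

When $\epsilon$ has a density, ties have probability zero, so a man of type $x$ chooses $y$ with probability $\Pr(\Delta\epsilon\in R_{xy}\mid x)$. If $U\in\cU^*$, restrict the conditional CDFs of $\Delta\epsilon$ to the grids. By (\ref{mass}) and the continuity of the margins, these restrictions are subdistributions satisfying (a)--(c). Conversely, suppose that (a)--(c) hold.

\paragraph{Specifications [N] and [I]} For each cell $C$ meeting $\cB$, fix a ball as in Lemma \ref{cycles}(c). Given $x$, select such a cell $C$ with probability $\Vol_{\bar F_x}(C)$, and draw $\epsilon$ uniformly from its ball. Then $\epsilon$ has a density, and the law of $\Delta\epsilon$ has the form (\ref{mix}). It therefore extends $\bar F_x$ and, by (\ref{mass}), gives $R_{xy}$ probability $p_{y|x}$. Under [I], use the same balls for all $x$, so that the law does not depend on $x$.

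\paragraph{Specification [S]} Fix $x$ and an extension of $\bar F_x$. By (c) with $t=0$, each of the half-spaces $\{b_l\le0\}$ and $\{b_l>0\}$ has probability $1/2$. If $U_{xz}\ge U_{xy}$ for some $z\ne y$, then $R_{xy}$ lies in one of them. Hence $p_{y|x}>1/2$ only if $y$ is the unique maximiser of $U_{x\cdot}$.

Divide a circle of length $1$ into half-open arcs of lengths $p_{y|x}$, labelled by $y\in\cY_0$. Let $Y$ and $Z$ be the labels of a uniform random point and of its antipode. Then $(Y,Z)$ and $(Z,Y)$ have the same law. Moreover, $Y=Z$ requires an arc longer than $1/2$, in which case $Y$ is the unique maximiser of $U_{x\cdot}$. Set
$$
\epsilon_y\equiv M(\mathbf 1\{y=Y\}-\mathbf 1\{y=Z\})+\xi_y,\qquad y\in\cY_0,
$$
where $\xi$ is independent of $(Y,Z)$ and uniform on a ball centred at the origin. Then $\epsilon$ has a density and the same law as $-\epsilon$. If $M$ is large and the ball is small, the man chooses $Y$, both when $Y\ne Z$ and when $Y=Z$. His choice probabilities are therefore $p_{y|x}$. \qed

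\subsection{Proof of Corollary \ref{grid}}

The correspondence between the grids at $U$ and $\tilde U$ preserves the order in each coordinate, the boxes $R_{xy}$, the cells that miss $\cB$, and, under [S], the pairs $\pm t$. The two systems in Proposition \ref{sharp} thus differ only in the names of their unknowns. \qed

\end{document}
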